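\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lto}{\rightsquigarrow}

\title{A square-root barrier for Fourier Neural Operators\\
built on the Eshelby--Green operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent FFT-based homogenization solvers alternate a local operation with the
Eshelby--Green operator $\Gamma$. So does the Fourier Neural Operator (FNO) which
Nguyen and Schneider showed to be accurate for all microstructures of material
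contrast $\kappa$. We ask how often such a network must apply $\Gamma$ if everything
else is free: the local nonlinear maps, the width, and any number of conventional
Fourier layers.

In linear elasticity, the number needed for accuracy $\delta$ is of exact order
$\sqrt\kappa\,\ln(\kappa/\delta)$. At high accuracy and contrast, training can gain at
most a factor $\sqrt2$ over the Eyre--Milton scheme. In conductivity, the Eyre--Milton
rate is exactly optimal. Square-root lower bounds also hold for three isotropic phases,
for the effective stiffness alone, for learned objective kernels, and for reference
materials tuned to the microstructure.

The proof uses microstructures with so many scales that their fields behave like
stochastic integrals. On these, local maps cannot create new angular dependence.
\end{abstract}

\section{Introduction}

\subsection{State of the art}

The cost of an FFT-based homogenization solver is commonly measured by the number of
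times it applies the Eshelby--Green operator $\Gamma$, see the review \cite{Sch}. This
number grows with the material contrast $\kappa$. Per digit of accuracy, the basic scheme
of Moulinec and Suquet \cite{MS} needs $O(\kappa)$ applications. Polarization schemes
\cite{EM,MMS} and conjugate gradients \cite{Zem,BD} need $O(\sqrt\kappa)$, which is also
the guarantee for recent solvers \cite{GBS}.

Neural operators \cite{Li} offer much more freedom than these schemes. They have been
applied to homogenization both directly \cite{Bha} and as trained fixed-point iterations
\cite{KK}. Their approximation theory mostly concerns compact sets of inputs, on which the
spatial average suffices as the only nonlocal operation \cite{LLS}. Nguyen and Schneider
\cite{NS} removed the compactness assumption. They replaced the local step of the basic
scheme by a ReLU network and obtained one FNO that is accurate for all measurable
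stiffness fields of contrast $\kappa$. In their conclusions, they raise the possibility
that deep learning overcomes the $\sqrt\kappa$ scaling.

The lower bounds known to us do not decide this.
\begin{enumerate}
\item The bounds of Nemirovsky \cite{Nem} and Nesterov \cite{Nes} concern methods that
see the problem through gradients or matrix-vector products. A network reads the local
stiffness and may process it in any way.
\item Moulinec, Suquet and Milton \cite{MSM} relate convergence rates to singularities of
the effective tensor. Their analysis concerns series expansions, which are linear in the
strain.
\item Lanthaler and Stuart \cite{LS} bound the number of parameters needed for classes of
operators defined by their regularity. They do not treat a given solution operator at
unlimited width.
\item Celentano, Montanari and Wu \cite{CMW} come closest in spirit. They allow
entrywise nonlinear maps between multiplications by a matrix, but that matrix is random.
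\end{enumerate}

\subsection{Contributions}

We keep the nonlocal part of the network in \cite{NS}, release everything else, and count
the \emph{Green layers}. Such a layer may apply the Eshelby--Green operators of any
isotropic reference materials to any number of fields. Local maps, memory and conventional
Fourier layers are not counted. Section \ref{sec:networks} gives the definitions. Our
finding is:
\begin{center}
\fbox{No local processing, learned or not, removes the factor $\sqrt\kappa$.}
\end{center}
Let $E_K$ be the infimum, over all networks with at most $K\ge1$ Green layers, of the
worst-case $L^2$-error of the strain. The worst case is taken over unit macroscopic
strains and all stiffness fields of contrast $\kappa$. Let $K(\kappa,\delta)$ be the least
$K$ with $E_K\le\delta$, and put
\[
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Throughout, $c$ and $\delta_0$ denote positive absolute constants.

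\begin{thm}\label{thm:main}
Let the dimension be $d\ge2$, and let $\kappa\ge10$.
\begin{enumerate}[(i)]
\item In linear elasticity,
\[
c\,\kappa^{1/4}\exp\Big(-\frac{4K}{\sqrt{\kappa-1}}\Big)\le E_K\le
\sqrt\kappa\,\rho^K\le\sqrt\kappa\,\exp\Big(-\frac{2K}{\sqrt\kappa}\Big).
\]
Hence, for $\delta\le\delta_0$, the number $K(\kappa,\delta)$ lies between two absolute
multiples of $\sqrt\kappa\,\ln(\kappa/\delta)$.
\item In linear elasticity,
\[
\sqrt{\frac{\kappa-1}{8}}\le\liminf_{\delta\to0}\frac{K(\kappa,\delta)}{\ln(1/\delta)}
\le\limsup_{\delta\to0}\frac{K(\kappa,\delta)}{\ln(1/\delta)}\le\sqrt{\frac\kappa4}.
\]
\item In conductivity, $\lim_{K\to\infty}E_K^{1/K}=\rho$.
\end{enumerate}
\end{thm}

The upper bounds are those of the Eyre--Milton scheme. The lower bounds are new. They
follow from an inequality for networks with general learned kernels, in which the
architecture enters through a single integer (Theorem \ref{thm:rank}). We also treat the
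effective stiffness (Theorem \ref{thm:eff}) and parameters that are adapted to the
microstructure (Theorem \ref{thm:tuned}).

Several tools are borrowed. The passage from Fourier multipliers to martingale transforms
by lacunary frequencies is due to Bourgain \cite{Bou}, see also \cite{GMS}. Our hard
material is a continuous version of hierarchical lamination \cite{Mil}, and It\^o calculus
in the scale variable appears in the homogenization work \cite{MOW}. Averaging over
translates is a classical device for $n$-widths \cite{Pin}, and matching moments is
standard in lower bounds for Krylov methods. The main new step is Proposition
\ref{prop:structure}, which makes these linear tools applicable to arbitrary nonlinear
networks.

Section \ref{sec:hom} recalls the cell problem and the upper bound. Section \ref{sec:FNO}
states the general results, and section \ref{sec:construction} constructs the hard
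microstructures. The proofs are completed in the appendices.

\section{Homogenization in linear elasticity and conductivity}\label{sec:hom}

\subsection{The cell problem}

Let $Y=[0,1]^d$ be the periodic cell, with average $\langle\cdot\rangle$ and $L^2$-norm
$\|\cdot\|$. We treat both settings together. Strains are symmetric tensors of order $r$,
where $r=2$ in elasticity and $r=1$ in conductivity. A colon denotes their Euclidean inner
product. The set $\mathcal M$ consists of the measurable fields $\C$ of self-adjoint maps
on strains with eigenvalues in $[\alpha_-,\alpha_+]$, and $\kappa=\alpha_+/\alpha_-$. We
write $\mathbf C$ for the complex numbers.

For a unit vector $n$ and $\Pi=I-n\otimes n$, put
\begin{equation}\label{eq:symbol}
\hat\Gamma(n)\tau=\tau-\Pi\tau\Pi\quad(r=2),\qquad
\hat\Gamma(n)\tau=\tau-\Pi\tau\quad(r=1).
\end{equation}
The Eshelby--Green operator $\Gamma$ has the symbol $\hat\Gamma(\xi/|\xi|)$ at
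$\xi\in\mathbb Z^d\setminus\{0\}$ and annihilates constants. It is the orthogonal
projector onto the (symmetrized) gradients of periodic fields. For a macroscopic strain
$\bar\eps$, the local strain $\eps^*=\eps^*(\bar\eps,\C)$ is the unique solution of
\begin{equation}\label{eq:cell}
\Gamma\eps=\eps-\bar\eps\quad\text{(compatibility)},\qquad
\Gamma\C\eps=0\quad\text{(equilibrium)}.
\end{equation}
The effective stiffness is the quadratic form
$W(\bar\eps,\C)=\langle\eps^*:\C\eps^*\rangle$. Testing with $\eps-\eps^*$ shows that
every compatible $\eps$ satisfies
\begin{equation}\label{eq:stability}
\alpha_-\|\eps-\eps^*\|\le\|\Gamma\C\eps\|,\qquad
0\le\langle\eps:\C\eps\rangle-W(\bar\eps,\C)\le\alpha_+\|\eps-\eps^*\|^2 .
\end{equation}

\subsection{The Eyre--Milton scheme}

We recall the estimate of \cite{EM,MMS}. Let $|\bar\eps|=1$,
$\alpha_0=\sqrt{\alpha_-\alpha_+}$ and $\mathbb T=(\C-\alpha_0)(\C+\alpha_0)^{-1}$. The
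tensor $\mathbb T$ has norm at most $\rho$. By \eqref{eq:cell}, the field
$P^*=\eps^*+\C\eps^*/\alpha_0$ satisfies
\[
P^*=2\bar\eps+(1-2\Gamma)\mathbb TP^*,\qquad \eps^*=\bar\eps-\Gamma\mathbb TP^*.
\]
As $1-2\Gamma$ is an isometry, $\|P^*\|\le2/(1-\rho)=\sqrt\kappa+1$. Iterate the first
equation from $P^0=2\bar\eps$, and set $\eps^K=\bar\eps-\Gamma\mathbb TP^{K-1}$. This
compatible field costs $K$ applications of $\Gamma$, and
\begin{equation}\label{eq:EM}
\|\eps^K-\eps^*\|\le\rho^{K+1}\|P^*\|\le(\sqrt\kappa-1)\,\rho^K .
\end{equation}
By \eqref{eq:stability}, its energy approximates $W$ up to $\alpha_+\kappa\rho^{2K}$.

As in \cite{NS}, the local step may be replaced by a ReLU network. Clipping $P$ and
approximating on a compact set gives, for any $\epsilon>0$, a network that is bounded by
$1+|P|$ and differs from $\mathbb TP$ by at most $\epsilon(1+|P|^2)$. Since $\Gamma$ is
bounded on $L^4$, the first $K$ perturbed iterates are bounded in $L^4$, uniformly on
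$\mathcal M$. The additional error in \eqref{eq:EM} is therefore $O(\epsilon)$ for fixed $K$.

\section{Lower bounds for Fourier neural operators}\label{sec:FNO}

\subsection{Networks and their angular rank}\label{sec:networks}

Let $M$ be a Fourier multiplier between real vector fields, with matrix symbol $\hat M$.
We call $M$ \emph{admissible} if there is a continuous matrix function $M^\infty$ on the
unit sphere with
\[
\hat M(\xi)-M^\infty(\xi/|\xi|)\to0\qquad\text{as }|\xi|\to\infty .
\]
Then $M$ is bounded on $L^2$, and $M^\infty(-n)=\overline{M^\infty(n)}$. A \emph{network}
is a map $\mathcal F(\bar\eps,\C)=v_L$ defined by
\begin{equation}\label{eq:network}
v_0=(\bar\eps,\C,b),\qquad v_k=M_k\,\Phi_k(v_{k-1}),\qquad k=1,\dots,L.
\end{equation}
Here $b$ is a fixed vector field in $L^2(Y)$ that holds the biases, and the $M_k$ are
admissible. The $\Phi_k$ are continuous maps of at most linear growth, applied pointwise.
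The widths are finite but arbitrary. Products such as $\C\eps$ are allowed, since $\C$
may first be projected onto its compact convex range.

A layer is \emph{conventional} if $M_k^\infty$ is constant. This covers local weights,
skip connections, averages, integrable kernels, and the kernels with finitely many learned
modes of \cite{Li}. It is a \emph{Green layer} if $M_k^\infty$ is an even polynomial of
degree at most $2r$, as is the case for all isotropic reference materials. A \emph{network
with $K$ Green layers} has $K$ such layers and any number of conventional ones. Examples
are the scheme \eqref{eq:EM} and the strain predicted by the FNO of \cite{NS}.

Let $n(\theta)=(\cos\theta,\sin\theta,0,\dots,0)$. Let $V_0$ be the constant functions of
$\theta$. Let $V_k$ be the complex span of $V_{k-1}$ and of all products $mv$, where
$v\in V_{k-1}$ and $m$ is an entry of $M_k^\infty(n(\theta))$. The \emph{angular rank} of
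the network is
\[
D=\dim V_L .
\]
It does not depend on the local maps or on the conventional layers. If there are $K$ other
layers, it obeys the following bounds.
\begin{enumerate}
\item \emph{Green layers.} The space $V_L$ lies in the span of $e^{2\ii\ell\theta}$,
$|\ell|\le rK$. Hence $D\le2rK+1$.
\item \emph{Anisotropic references.} Suppose each layer uses the Green operator of one
arbitrary reference material. In elasticity, the entries of that operator and the constant
$1$ are forms of degree $2d$ divided by the determinant of the acoustic tensor. Hence
$D\le2dK+1$. In conductivity, $D\le2K+1$ in the same way.
\item \emph{Objective kernels.} Suppose the channels are tensors of order at most $q$ and
each $M_k^\infty$ is equivariant under rotations. Its entries are then trigonometric
polynomials of degree at most $2q$. Hence $D\le4qK+1$.
\item \emph{Shared kernels.} Suppose the entries of all $M_k^\infty$ lie in the span of
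$1$ and $q$ arbitrary functions, as in a recurrent FNO with a learned kernel. Then
$D\le(K+1)^q$.
\end{enumerate}

\subsection{The general estimates}

For $s>0$, define the decreasing function $y(s)>0$ by
\begin{equation}\label{eq:y}
\cosh^{2r}y(s)=1+\frac1s,\qquad\text{so that}\qquad y(s)\le\sinh y(s)\le\frac1{\sqrt{rs}}.
\end{equation}
From now on, $d\ge2$, $\kappa\ge10$ and $0<\eta\le1/2$. We consider two classes of
microstructures in $\mathcal M$, each with a parameter $S\ge2$:
\[
\text{(A) two phases, }\ S=\kappa-1;\qquad
\text{(B) three isotropic phases, }\ S=\frac{(\kappa-1)^2}{4\kappa}.
\]
We abbreviate $y_*=y((1-\eta)S)$. Note that $y_*\le\sqrt{2/S}\le1$.

\begin{thm}\label{thm:rank}
For every network of angular rank at most $D$, each of the classes (A) and (B) contains a
stiffness $\C$ such that, for some unit strain $\bar\eps$,
\[
\|\mathcal F(\bar\eps,\C)-\eps^*(\bar\eps,\C)\|\ge c\,\eta\,S^{1/4}e^{-y_*D}.
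\]
\end{thm}

With $\eta=1/2$, accuracy $\delta\le\delta_0$ thus requires
$D\ge c\sqrt\kappa\,\ln(\kappa/\delta)$. This gives the square-root barrier for the first
three architectures above. For shared kernels, it forces the depth to grow at least like
$\kappa^{1/(2q)}$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds follow from \eqref{eq:EM} and $\ln(1/\rho)\ge2/\sqrt\kappa$. For the
lower bounds, use class (A) and $D=2rK+1$. For $r=2$ and $\eta=1/2$, we have
$y_*\le(\kappa-1)^{-1/2}$, which gives (i). Letting first $K\to\infty$ and then
$\eta\to0$ gives
\[
\liminf_{K\to\infty}E_K^{1/K}\ge e^{-2r\,y(\kappa-1)}.
\]
For $r=2$, we have $4y(\kappa-1)\le\sqrt{8/(\kappa-1)}$, which gives (ii). For $r=1$, we
have $e^{y(\kappa-1)}=(\sqrt\kappa+1)/\sqrt{\kappa-1}$. Thus $e^{-2y(\kappa-1)}=\rho$,
which gives (iii).
\end{proof}

A network might predict the effective stiffness without ever approximating the strain. The
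next result limits what can be gained in this way.

\begin{thm}\label{thm:eff}
Let $\mathcal F$ be a network with $K$ Green layers and any output dimension. Let $\Psi$
be a continuous function of at most quadratic growth. Each of the classes (A) and (B)
contains a stiffness $\C$ such that, for some unit strain $\bar\eps$,
\[
\big|\langle\Psi(\mathcal F(\bar\eps,\C))\rangle-W(\bar\eps,\C)\big|
\ge c\,\alpha_-\,\eta^2\sqrt S\;e^{-4ry_*K}.
\]
In conductivity, the optimal rate per Green layer on $\mathcal M$ is therefore exactly
$\rho^2$.
\end{thm}

Solvers also adapt step sizes or reference materials to the given microstructure. Call a
family of networks with common depth and widths \emph{compact} if each sequence in it has a
subsequence that converges to a member in the following sense. The biases converge in
$L^2$, the symbols converge uniformly, and the local maps converge locally uniformly with
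a common linear growth bound.

\begin{thm}\label{thm:tuned}
In elasticity, consider a compact family of networks of angular rank at most $D$. There
are one unit strain $\bar\eps$ and one stiffness $\C\in\mathcal M$ such that every member
of the family satisfies
\[
\|\mathcal F(\bar\eps,\C)-\eps^*(\bar\eps,\C)\|\ge c\,\kappa^{-2}\,e^{-D/\sqrt{\kappa-1}}.
\]
\end{thm}

\subsection{The strategy of the proof}

We superpose weak plane waves with directions $n(\theta_j)$ on very many separated scales.
Ordered from coarse to fine, the waves of each direction add up to a Brownian motion. Every
field then becomes a stochastic integral, and a multiplier acts on the $j$-th integrand by
its value in the $j$-th direction.

We let the stiffness depend on the sum of these Brownian motions. A local map may change
the integrands in a complicated way. By It\^o's representation theorem, however, it cannot
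bring in a Brownian motion that was absent before. The integrands of the output, viewed as
functions of $\theta_j$, therefore lie in $V_L$. Those of the exact strain have complex
poles at a distance of order $\kappa^{-1/2}$ from the real axis. This leaves a problem of
linear approximation.

\section{Construction of the hard microstructures}\label{sec:construction}

\subsection{A Brownian model of the cell}

Let $J\ge3$ be odd, $\theta_j=2\pi j/J$ and $n_j=n(\theta_j)$ for $1\le j\le J$. Fix an
orientation $\varphi\in\{\theta_1,\dots,\theta_J\}$ and add the repeated direction
$n_0=n(\varphi)$. Let $Z^j=B^j+\ii\tilde B^j$, $0\le j\le J$, be independent standard
planar Brownian motions on their canonical space $\Omega$. We regard $x\in Y$ as known at
time zero, and $\E$ integrates over $\Omega$ only.

It\^o's representation theorem \cite[Ch.~V, \S3]{RY} states that a square-integrable
function of a finite-dimensional Brownian motion is its mean plus the stochastic integral
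of a unique square-integrable predictable process. Thus every real
$f\in L^2(Y\times\Omega)$ has unique complex \emph{integrands} $f^j$ with
\begin{equation}\label{eq:Ito}
f=\E f+\sum_{j=0}^J\re\int_0^\infty f^j_t\,dZ^j_t,\qquad
\|f\|^2=\|\E f\|^2+\sum_{j=0}^J\E\int_0^\infty\langle|f^j_t|^2\rangle\,dt .
\end{equation}
We let an admissible multiplier act on such fields by the bounded operator
\begin{equation}\label{eq:action}
Mf=M(\E f)+\sum_{j=0}^J\re\int_0^\infty M^\infty(n_j)f^j_t\,dZ^j_t .
\end{equation}
The network \eqref{eq:network} and the equations \eqref{eq:cell} now make sense on
$Y\times\Omega$. The model is a limit of ordinary periodic fields, as shown in Appendix
\ref{apx:transfer}.

\begin{prop}\label{prop:transfer}
There is a relation $f^\nu\lto f$ between sequences in $L^2(Y)$ and elements of
$L^2(Y\times\Omega)$, understood componentwise, with the following properties.
\begin{enumerate}[(i)]
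\item It implies $\|f^\nu\|\to\|f\|$, and $b\lto b$ for $b\in L^2(Y)$. Every $f$ is the
limit of some sequence. If $f$ takes finitely many values, the sequence may be chosen with
values in the same set.
\item If $f^\nu\lto f$, and continuous maps $\Phi^\nu$ with a common linear growth bound
converge locally uniformly to $\Phi$, then $\Phi^\nu(f^\nu)\lto\Phi(f)$.
\item If $f^\nu\lto f$ and $M$ is admissible, then $Mf^\nu\lto Mf$.
\item Let $\C^\nu\in\mathcal M$ with $\C^\nu\lto\C$, and let $\eps$ be compatible on
$Y\times\Omega$. Then $\limsup W(\bar\eps,\C^\nu)\le\E\langle\eps:\C\eps\rangle$. If also
$\Gamma\C\eps=0$, then $\eps^*(\bar\eps,\C^\nu)\lto\eps$ and
$W(\bar\eps,\C^\nu)\to\E\langle\eps:\C\eps\rangle$.
\end{enumerate}
\end{prop}

Choose weights $0\le\mu_j\le2/J$, $1\le j\le J$, with sum one. Then
$B=\sum_{j\ge1}\sqrt{\mu_j}\,B^j$ is a standard Brownian motion.

\begin{prop}\label{prop:structure}
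Let the stiffness be a function of $x$ and of the paths $B$ and $Z^0$.
\begin{enumerate}[(i)]
\item For every component $f$ of the output $v_L$ and almost every $(x,\omega,t)$, there
is a $v\in V_L$ with $f^j_t=\sqrt{\mu_j}\,v(\theta_j)$ for $1\le j\le J$.
\item If that function of $(x,B,Z^0)$ is kept fixed, the distribution of $v_L$ depends on
the weights only through the form $\sum_j\mu_j\,v(\theta_j)\overline{v'(\theta_j)}$ on $V_L$.
\end{enumerate}
\end{prop}

\begin{proof}
For $v\in V_L$, put $X_t(v)=\re\sum_{j\ge1}\sqrt{\mu_j}\,v(\theta_j)Z^j_t$. These
processes form a finite-dimensional Brownian motion, independent of $Z^0$. Its covariance
is the real part of the form in (ii), and $X(1)=B$. Let $\mathcal G_k$ be the
$\sigma$-algebra generated by $x$, $Z^0$ and the paths $X(v)$ with $v\in V_k$.

Let $u_1,u_2,\dots$ be a basis of $V_k$ over the reals. Apply the representation theorem
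to the Brownian motion $(Z^0,X(u_1),X(u_2),\dots)$. It shows that every real
$f\in L^2(\mathcal G_k)$ has the form
\begin{equation}\label{eq:reduced}
f=\E f+\re\int f^0\,dZ^0+\sum_l\int\phi_l\,dX(u_l),
\end{equation}
where $f^0$ and the real processes $\phi_l$ are predictable functions of $x$ and of that
Brownian motion. By uniqueness in \eqref{eq:Ito},
\begin{equation}\label{eq:span}
f^j=\sqrt{\mu_j}\,\sum_l\phi_l\,u_l(\theta_j),\qquad 1\le j\le J.
\end{equation}
Let $M$ be a scalar entry of $M_{k+1}$ and $m(\theta)=M^\infty(n(\theta))$. By
\eqref{eq:action},
\begin{equation}\label{eq:step}
Mf=M(\E f)+\re\int m(\varphi)f^0\,dZ^0+\sum_l\int\phi_l\,dX(mu_l).
\end{equation}
As $mu_l\in V_{k+1}$, this field is $\mathcal G_{k+1}$-measurable. The input $v_0$ is
$\mathcal G_0$-measurable, and local maps preserve measurability. By induction, $v_k$ is
$\mathcal G_k$-measurable. Equation \eqref{eq:span} with $k=L$ gives (i).

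The steps \eqref{eq:reduced} and \eqref{eq:step} involve the weights only through the law
of $X$. For two sets of weights with the same form, each $v_k$ is therefore the same
function of $(x,Z^0,X)$, and this triple has the same law. This gives (ii).
\end{proof}

\subsection{A reinforced material with an explicit solution}

Put $p=n(\varphi+\pi/2)$, $a=p^{\otimes r}$ and $a'=p^{\otimes(r-1)}\otimes n_0$. The
tensor $\mathrm{Id}+s\,a\otimes a$ describes a material reinforced in the direction $p$.
For tensors $\tau$ in the $x_1x_2$-plane, \eqref{eq:symbol} reads
\begin{equation}\label{eq:plane}
\hat\Gamma(n(\theta))\tau=\tau-(\tau:z^{\otimes r})\,z^{\otimes r},\qquad z=n(\theta+\pi/2).
\end{equation}
With $\gamma(\theta)=1-\cos^{2r}\theta$, it follows that
\[
a:\hat\Gamma(n(\theta))a=|\hat\Gamma(n(\theta))a|^2=\gamma(\theta-\varphi),\qquad
a':\hat\Gamma(n(\theta))a=\frac{\gamma'(\theta-\varphi)}{2r}.
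\]
We define three functions of $\theta$ and a drift by
\[
G_s=\frac1{1+s\gamma},\qquad g_s=\gamma\,G_s=\frac{1-G_s}{s},\qquad
h_s=\frac{\gamma'G_s}{2r},\qquad
\beta_\mu(s)=\sum_{j\ge1}\mu_j\,g_s(\theta_j-\varphi).
\]
Let $\mathcal I=[(1-\eta)S,S]$, with midpoint $s_0$. Given a smooth function $\beta$ on
$\mathcal I$ with $0\le\beta\le\beta_\mu$, consider
\begin{equation}\label{eq:SDE}
ds_t=dB_t+\beta(s_t)\,dt,\qquad
dw_t=-w_t\sum_{j\ge1}\sqrt{\mu_j}\,g_{s_t}(\theta_j-\varphi)\,dB^j_t,\qquad w_0=1.
\end{equation}
Both processes are stopped at the almost surely finite time $T$ at which $s_t$ reaches an
endpoint of $\mathcal I$. For $\beta=\beta_\mu$, they describe the effective reinforcement
and the strain along $p$ at the scale $t$. The next two lemmas are proved in Appendix
\ref{apx:material}.

\begin{lem}\label{lem:material}
For each of the classes (A) and (B), there are a stiffness $\C$ and a strain $\eps$ on
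$\Omega$ with the following properties.
\begin{enumerate}[(i)]
\item The stiffness has the phases of that class. It is a function of $(B,Z^0)$, and for
given $\beta$ this function does not depend on the weights.
\item The strain is compatible with $\bar\eps=a$. For $j\ge1$, its integrands are
\[
\eps^j_t=-\mathbf 1_{t\le T}\,w_t\sqrt{\mu_j}\,G_{s_t}(\theta_j-\varphi)\,\hat\Gamma(n_j)a .
\]
\item If $\beta=\beta_\mu$, then $\Gamma\C\eps=0$. In general,
\[
\E[\eps:\C\eps]=\bar\alpha\Big(1+s_0-\E\int_0^Tw_t^2\,(\beta_\mu-\beta)(s_t)\,dt\Big),
\]
where $\bar\alpha\ge\alpha_-$ depends only on the class and on $\alpha_\pm$.
\item We have $\eta^2S^2/512\le\E\int_0^Tw_t^2\,dt<\infty$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:Fourier}
Write $\hat f(\ell)$ for the coefficient of $e^{2\ii\ell\theta}$ in $f$. For $s\ge1$ and
$\ell\ne0$,
\[
|\hat h_s(\ell)|\ge\frac{e^{-2y(s)|\ell|}}{4s},\qquad
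\hat G_s(\ell)\ge\frac{e^{-2y(s)|\ell|}}{5\sqrt s}.
\]
\end{lem}

Appendix \ref{apx:main} combines these statements to prove Theorems
\ref{thm:rank}--\ref{thm:tuned}.

\section{Conclusions}

We determined the order of the number of Green layers that a universal FNO needs.
Replacing the basic scheme in \cite{NS} by the Eyre--Milton scheme already attains it. The
scope of the result is as follows.
\begin{enumerate}
\item An architecture with fewer layers must raise its angular rank faster than linearly
with the depth. This requires new directional dependence of the kernels at arbitrarily
high frequencies. With many independent kernels of this kind, $D$ may grow exponentially,
and we claim no square-root barrier for such networks.
\item The bounds concern the worst case for resolution-independent networks. The hard
microstructures have very many scales. Learning may still pay off at a fixed resolution or
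on a restricted class of materials.
\item In elasticity, we do not know whether the remaining factor $\sqrt2$ can be gained.
\end{enumerate}

\appendix

\section{Arguments for the Brownian model}\label{apx:transfer}

We prove Proposition \ref{prop:transfer}.

\paragraph{The waves.}
For $\nu\in\mathbb N$, choose $\xi_{l,j}\in\mathbb Z^d$ for $1\le l\le\nu2^\nu$ and
$0\le j\le J$, one after the other in lexicographic order, such that
\begin{equation}\label{eq:lacunary}
\Big|\frac{\xi_{l,j}}{|\xi_{l,j}|}-n_j\Big|\le\frac1\nu,\qquad
|\xi_{l,j}|>\nu\Big(1+\sum_{(l',j')<(l,j)}|\xi_{l',j'}|\Big).
\end{equation}
For dyadic $t$ and large $\nu$, put
\[
Z^{j,\nu}_t(x)=2^{(1-\nu)/2}\sum_{l\le t2^\nu}e^{2\pi\ii\,\xi_{l,j}\cdot x}.
\]
Suppose $\zeta+\sum k_{l,j}\xi_{l,j}=0$ with $\zeta\in\mathbb Z^d$, $|\zeta|\le\nu$ and
integers $|k_{l,j}|\le\nu$. Then \eqref{eq:lacunary} forces all $k_{l,j}$ and $\zeta$ to
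vanish. For large $\nu$, any fixed mixed moment of $e^{2\pi\ii\zeta\cdot x}$, the fields
$Z_t^{j,\nu}$ and their conjugates may thus be computed as if the phases were uniform,
mutually independent and independent of $x$. By the central limit theorem for bounded
variables, these moments converge to those of $(x,Z)$, which determine its law.

A \emph{cylinder function} is $q=Q(x,Z_{t_1},\dots,Z_{t_k})$, where the times are dyadic
and $Q$ is continuous, periodic in $x$ and of polynomial growth. Let $q^\nu$ arise by
substituting the fields $Z^{j,\nu}$. The convergence of moments gives $\|q^\nu\|\to\|q\|$.

\paragraph{The relation.}
Write $f^\nu\lto f$ if, for every $\epsilon>0$, there is a cylinder function $q$ with
$\|f-q\|<\epsilon$ and $\limsup_\nu\|f^\nu-q^\nu\|<\epsilon$. By the triangle inequality,
this implies
\begin{equation}\label{eq:distances}
\|f^\nu-q^\nu\|\to\|f-q\|\qquad\text{for every cylinder function }q.
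\end{equation}
The relation is linear. It is also closed: if $f_R^\nu\lto f_R$ and
$\|f-f_R\|+\limsup_\nu\|f^\nu-f_R^\nu\|\to0$ as $R\to\infty$, then $f^\nu\lto f$.
Lipschitz maps preserve the relation, because they preserve cylinder functions.

\paragraph{Part (i).}
Convergence of norms is \eqref{eq:distances} with $q=0$. Approximating $b$ by continuous
periodic functions gives $b\lto b$. Cylinder functions are dense, so a diagonal argument
yields a sequence for every $f$. If $f$ takes values in a finite set $F$, then
$\dist(f^\nu,F)\lto0$. We may then replace $f^\nu(x)$ by a nearest point of $F$.

\paragraph{Part (ii).}
For $R\ge1$, approximate $\Phi$ within $1/R$ by a Lipschitz map on the ball of radius
$2R$. Compose it with the projection onto that ball and call the result $\Phi_R$. For large
$\nu$,
\[
|\Phi^\nu(v)-\Phi_R(v)|+|\Phi(v)-\Phi_R(v)|\le\frac3R+A\,(|v|-R)_+ ,
\]
where $A$ depends only on the growth bound. The norms $\|(|f^\nu|-R)_+\|$ converge to
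$\|(|f|-R)_+\|$, which tends to zero as $R\to\infty$. Closedness gives the claim.

\paragraph{Part (iii).}
It suffices to treat a scalar $M$, extended complex-linearly. Consider products
\[
q=e^{2\pi\ii\zeta\cdot x}\,\Delta_1\cdots\Delta_k,\qquad k\ge0,
\]
whose factors $\Delta_l$ are increments of some $Z^j$ or $\overline{Z^j}$ over disjoint
dyadic intervals, ordered in time. Their span is dense in $L^2(Y\times\Omega)$ by It\^o's
chaos expansion \cite{Ito}.

If $k=0$, then $Mq^\nu=(Mq)^\nu$. Otherwise, \eqref{eq:action} gives
$Mq=M^\infty(\pm n_j)\,q$, with the plus sign if $\Delta_k$ is an increment of $Z^j$ and
the minus sign if it is an increment of $\overline{Z^j}$. Every frequency of $q^\nu$ is the
sum of some $\pm\xi_{l,j}$, of $\zeta$, and of distinct earlier frequencies with signs. By
\eqref{eq:lacunary}, these frequencies tend to infinity and their directions tend to
$\pm n_j$, uniformly as $\nu\to\infty$. Parseval's identity gives
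$\|Mq^\nu-(Mq)^\nu\|\to0$. The general case follows from density, \eqref{eq:distances} and
the boundedness of both versions of $M$.

\paragraph{Part (iv).}
Choose $f^\nu\lto\eps$. The fields $\eps^\nu=\bar\eps+\Gamma f^\nu$ are compatible, and
$\eps^\nu\lto\eps$ by (iii). Their energies converge to $\E\langle\eps:\C\eps\rangle$ by
(i) and (ii), applied to $\C^{1/2}\eps$. If $\Gamma\C\eps=0$, then
$\|\Gamma\C^\nu\eps^\nu\|\to0$ by (i)--(iii). All claims now follow from
\eqref{eq:stability}. \qed

\section{Estimates for the reinforced material}\label{apx:material}

\subsection{Proof of Lemma \ref{lem:material}}

Let $\gamma_j$, $G_j$ and $g_j$ denote the values of $\gamma$, $G_{s_t}$ and $g_{s_t}$ at
$\theta_j-\varphi$. All sums run over $j\ge1$.

\paragraph{Part (iv).}
The covariation of $s$ and $w$ is $-w\beta_\mu\,dt$, and $sg_j^2=g_j-\gamma_jG_j^2$. By
It\^o's formula, the process $s_tw_t^2$ has, up to time $T$, the drift
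\begin{equation}\label{eq:drift}
w^2\Big(\beta+s\sum\mu_jg_j^2-2\beta_\mu\Big)
=-w^2\Big(\beta_\mu-\beta+\sum\mu_j\gamma_jG_j^2\Big)\le0 .
\end{equation}
It is thus a nonnegative supermartingale. As $S/2\le s\le S$, we have $\E w^2\le2$ at every
bounded stopping time. Hence $w$ is an $L^2$-bounded martingale. Only one $\gamma_j$
vanishes, because $J$ is odd, and its weight is less than one. So $\sum\mu_jg_j^2$ has a
positive lower bound on $\mathcal I$, and It\^o's isometry gives $\E\int_0^Tw^2dt<\infty$.

Let $\Delta=\eta S/2$ be the half-length of $\mathcal I$, and let $t_0=\Delta^2/16$. We have
$g_j\le1/s\le1/(2\Delta)$. Hence $\E(w_{t_0}-1)^2\le1/32$, and the drift moves $s$ by at
most $\Delta/32$ up to time $t_0$. By Doob's inequality,
\[
\mathbb P\Big(\sup_{t\le t_0}|B_t|\ge\frac\Delta2\Big)\le\frac14,\qquad
\mathbb P\Big(\sup_{t\le t_0}|w_t-1|\ge\frac12\Big)\le\frac18 .
\]
Outside these two events, $T>t_0$ and $w\ge1/2$ on $[0,t_0]$. Therefore
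$\E\int_0^Tw^2dt\ge t_0/8=\eta^2S^2/512$.

\paragraph{Parts (i)--(iii) for class (A).}
Put $\bar\alpha=\alpha_-$ and
\begin{equation}\label{eq:classA}
\C=\bar\alpha\,(\mathrm{Id}+s_T\,a\otimes a),\qquad
\eps=a-\sum\sqrt{\mu_j}\int_0^Tw\,G_j\,\hat\Gamma(n_j)a\;dB^j .
\end{equation}
The variable $s_T$ takes two values in $[0,\kappa-1]$, and it is determined by $B$ and
$\beta$. This gives (i). The $j$-th integrand of $\eps$ lies in the range of
$\hat\Gamma(n_j)$, which gives (ii).

Comparing \eqref{eq:classA} with \eqref{eq:SDE} shows $a:\eps=w_T$. Thus
$\C\eps=\bar\alpha(\eps+s_Tw_Ta)$ and $\eps:\C\eps=\bar\alpha(|\eps|^2+s_Tw_T^2)$. By
It\^o's isometry,
\[
\E|\eps|^2=1+\E\int_0^Tw^2\sum\mu_j\gamma_jG_j^2\,dt .
\]
The local martingale part of $sw^2$ is dominated by a multiple of
$\sup_tw_t^2+\int_0^Tw^2dt$, which is integrable. So $\E[s_Tw_T^2]-s_0$ is the expected
integral of \eqref{eq:drift}. Adding the two identities gives the energy formula.

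If $\beta=\beta_\mu$, the drift of $sw$ vanishes, and
\[
d(sw)=w\sum\sqrt{\mu_j}\,(1-sg_j)\,dB^j=w\sum\sqrt{\mu_j}\,G_j\,dB^j .
\]
The $j$-th integrand of $\C\eps$ is then a multiple of $a-\hat\Gamma(n_j)a$. Hence
$\Gamma\C\eps=0$, and $\E\,\C\eps=\bar\alpha(1+s_0)a$.

\paragraph{Parts (i)--(iii) for class (B).}
Let $\bar\alpha$ be the harmonic mean of $\alpha_-$ and $\alpha_+$. Their arithmetic mean
is $\bar\alpha(1+S)$. We start from \eqref{eq:classA} with these values of $\bar\alpha$ and
$S$, and realize both phases as laminates with normal $n_0$.

Let $\alpha$ be a function of $s_T$ and $B^0_{T+1}-B^0_T$ with the following conditional
law, given the past up to time $T$. It equals $\alpha_-$ and $\alpha_+$ with probability
$s_T/(2S)$ each, and $\bar\alpha$ otherwise. The conditional means of $\bar\alpha/\alpha$
and of $\alpha$ are $1$ and $\bar\alpha(1+s_T)$, respectively. Put
\[
\tilde\C=\alpha\,\mathrm{Id},\qquad
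\tilde\eps=\eps+\Big(\frac{\bar\alpha}\alpha-1\Big)(\eps-w_Ta),\qquad\text{so that}\qquad
\tilde\C\tilde\eps=\C\eps+\big(\alpha-\bar\alpha(1+s_T)\big)\,w_Ta .
\]
Both corrections have conditional mean zero, so they are stochastic integrals against $B^0$
over $[T,T+1]$. By \eqref{eq:plane}, the projector $\hat\Gamma(n_0)$ fixes $\eps-w_Ta$ and
annihilates $a$. Compatibility, equilibrium and the integrands with $j\ge1$ are therefore
unchanged. So is the energy, since
\[
\E[\alpha|\tilde\eps|^2]
=\E\Big[\alpha w_T^2+\frac{\bar\alpha^2}{\alpha}\big(|\eps|^2-w_T^2\big)\Big]
=\bar\alpha\,\E\big[|\eps|^2+s_Tw_T^2\big].
\]
The pair $(\tilde\C,\tilde\eps)$ has all the required properties. \qed

\subsection{Proof of Lemma \ref{lem:Fourier}}

Let $y=y(s)$ and $\lambda=\cosh^2y$, and define $\tilde y>y$ by
$\cosh2\tilde y=\cosh2y+2$. Then
\[
1+s\gamma=s\,(\lambda^r-\cos^{2r}\theta),\qquad
\lambda-\cos^2\theta=\frac{\cosh2y-\cos2\theta}2,\qquad
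\lambda+\cos^2\theta=\frac{\cosh2\tilde y+\cos2\theta}2 .
\]
We have $h_s=\partial_\theta\ln(1+s\gamma)/(2rs)$, and $\cosh2y-\cos2\theta$ is a constant
multiple of $|1-e^{-2y+2\ii\theta}|^2$. Expanding the logarithms gives
\[
h_s(\theta)=\frac2{rs}\sum_{\ell\ge1}
\Big(e^{-2y\ell}+(r-1)(-1)^\ell e^{-2\tilde y\ell}\Big)\sin2\ell\theta .
\]
Partial fractions and the Fourier series of the Poisson kernel give
\[
\hat G_s(\ell)=\frac{e^{-2y|\ell|}}{\sqrt{1+s}}\quad(r=1),\qquad
\hat G_s(\ell)=\frac1{s\lambda}\Big(\frac{e^{-2y|\ell|}}{\sinh2y}
+(-1)^\ell\frac{e^{-2\tilde y|\ell|}}{\sinh2\tilde y}\Big)\quad(r=2).
\]
This settles $r=1$. For $r=2$ and $s\ge1$, we have $\lambda\le\sqrt2$. Hence $e^{2y}\le4$
and $e^{2\tilde y}\ge e^{2y}+4\ge2e^{2y}$. In both formulas, the term with $\tilde y$ is
thus at most half of the term with $y$ in modulus. This proves the bound for $h_s$. The
bound for $G_s$ follows from $\lambda-1\le1/(2s)$, which gives
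\[
2s\lambda\sinh2y=4s\lambda\sqrt{\lambda(\lambda-1)}\le2^{9/4}\sqrt s<5\sqrt s .
\]
\qed

\section{Detailed arguments for the lower bounds}\label{apx:main}

As $J\to\infty$, the discrete coefficients
$J^{-1}\sum_jf(\theta_j)e^{-2\ii\ell\theta_j}$ of $f=h_s$ and $f=G_s$ converge to
$\hat f(\ell)$, uniformly for $s\in\mathcal I$. Given $\ell_*\ge1$, we choose the odd number
$J>2\ell_*$ so large that, for $1\le|\ell|\le\ell_*$, they obey the bounds of Lemma
\ref{lem:Fourier} with an additional factor $1/2$. On $\mathcal I$, we have $1\le s\le S$
and $y(s)\le y_*$.

\subsection{Proof of Theorem \ref{thm:rank}}

Take $\ell_*=\lceil(D+\sqrt S)/2\rceil$, $\mu_j=1/J$ and $\beta=\beta_\mu$. Equip the
functions on $\{\theta_1,\dots,\theta_J\}$ with the normalized $\ell^2$-norm. Let $V$ be
the restriction of $V_L$ to these points, and put
\[
d_\varphi(s)=\dist\big(h_s(\cdot-\varphi),V\big)^2 .
\]
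Let $(\C,\eps)$ be given by Lemma \ref{lem:material} for the orientation $\varphi$. For
$j\ge1$ and $t\le T$, the integrands of $a':\eps$ are
$-w_t\sqrt{\mu_j}\,h_{s_t}(\theta_j-\varphi)$. By Proposition \ref{prop:structure}(i),
those of $a':v_L$ are $\sqrt{\mu_j}\,v(\theta_j)$ for some $v\in V$. The isometry
\eqref{eq:Ito} yields
\begin{equation}\label{eq:error}
\|v_L-\eps\|^2\ge\E\int_0^Tw_t^2\,d_\varphi(s_t)\,dt=:\mathcal E_\varphi .
\end{equation}

We average over the $J$ orientations. As $J$ is odd, the functions
$\chi_\ell=e^{2\ii\ell\theta}$ with $|\ell|<J/2$ form an orthonormal basis. Let
$c_\ell(s)$ be the coefficients of $h_s$ in this basis. Translation by $\varphi$ multiplies
them by $e^{-2\ii\ell\varphi}$, so the mixed terms cancel in the average:
\[
\frac1J\sum_\varphi d_\varphi(s)=\sum_{|\ell|<J/2}|c_\ell(s)|^2\,\dist(\chi_\ell,V)^2 .
\]
The orthogonal projector onto $V$ has trace at most $D$. Therefore
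\[
\sum_{1\le|\ell|\le\ell_*}\dist(\chi_\ell,V)^2\ge2\ell_*-D\ge\sqrt S .
\]
For these $\ell$, we have $|c_\ell(s)|\ge e^{-2y_*\ell_*}/(8S)$, and
$2y_*\ell_*\le y_*(D+\sqrt S+2)\le y_*D+4$. Hence
\[
\frac1J\sum_\varphi d_\varphi(s)\ge c\,S^{-3/2}e^{-2y_*D},\qquad s\in\mathcal I .
\]
Changing $\varphi$ only permutes the $B^j$ in \eqref{eq:SDE}, so the law of $(s,w,T)$ does
not depend on $\varphi$. Lemma \ref{lem:material}(iv) now gives
\begin{equation}\label{eq:average}
\frac1J\sum_\varphi\mathcal E_\varphi\ge c\,\eta^2\sqrt S\;e^{-2y_*D}.
\end{equation}

Fix an orientation for which $\mathcal E_\varphi$ is at least this large. By Proposition
\ref{prop:transfer}, there are periodic microstructures $\C^\nu\lto\C$ with the same
phases, and $\|\mathcal F(a,\C^\nu)-\eps^*(a,\C^\nu)\|\to\|v_L-\eps\|$. Every
sufficiently large $\nu$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:eff}}

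Take $\varphi=2\pi$ and $\ell_*=2rK+1$, and consider the two sets of weights
\[
\mu_j^\pm=\frac{1\pm\cos2\ell_*\theta_j}{J}.
\]
For $v,v'\in V_L$, the product $v\overline{v'}$ contains only the modes
$e^{2\ii\ell\theta}$ with $|\ell|<\ell_*$. It is thus orthogonal to $\cos2\ell_*\theta$ on
the points $\theta_j$. So both sets of weights have sum one and induce the same form on
$V_L$. On the other hand, $g_s=(1-G_s)/s$ gives
\[
\beta_{\mu^-}(s)-\beta_{\mu^+}(s)=\frac2{sJ}\sum_jG_s(\theta_j)\cos2\ell_*\theta_j
\ge\frac{e^{-2y_*\ell_*}}{5S^{3/2}},\qquad s\in\mathcal I .
\]
We may therefore apply Lemma \ref{lem:material} to both sets of weights with the same
drift $\beta=\beta_{\mu^+}$. Let $\C^\nu_\pm$ be periodic microstructures converging to the
two resulting stiffnesses, with the same phases. By Lemma \ref{lem:material}(iii), (iv) and
Proposition \ref{prop:transfer}(iv),
\[
\lim_\nu W(a,\C^\nu_+)=\bar\alpha(1+s_0),\qquad
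\limsup_\nu W(a,\C^\nu_-)\le\bar\alpha(1+s_0)-c\,\bar\alpha\,\eta^2\sqrt S\;e^{-2y_*\ell_*}.
\]
Write $\Psi$ as the difference of the squares of $\sqrt{\Psi_+}$ and $\sqrt{\Psi_-}$, which
are continuous and of linear growth. By Proposition \ref{prop:transfer}, the predictions
$\langle\Psi(\mathcal F(a,\C^\nu_\pm))\rangle$ converge to $\E\langle\Psi(v_L)\rangle$. By
Proposition \ref{prop:structure}(ii), this limit is the same for both signs. For one of the
signs and large $\nu$, the prediction thus misses $W$ by at least a third of the gap above.
Finally, $2y_*\ell_*\le4ry_*K+2$.

In conductivity, letting $K\to\infty$ and $\eta\to0$ in class (A) gives the lower rate
$\rho^2$. The energy of the field in \eqref{eq:EM} attains it. \qed

\subsection{Proof of Theorem \ref{thm:tuned}}

We place all orientations in one microstructure. Normalize $\alpha_-=1$, and use class (A)
with $\eta=1/2$ and the parameters from the proof of Theorem \ref{thm:rank}. These depend
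on $D$, but not on the network. Let $\varphi(x)=\theta_j$ for $(j-1)/J<x_1\le j/J$, so that
$a=a(x)$.

We first solve the simple laminate $\C_0=\mathrm{Id}+s_0\,a\otimes a$. Let
$m=e_2\otimes e_2$, let $I_2$ be the identity of the $x_1x_2$-plane, and put
\[
\psi=\frac{1-m:\C_0^{-1}I_2}{m:\C_0^{-1}m},\qquad
\sigma_0=I_2+\psi\,m,\qquad \eps_0=\C_0^{-1}\sigma_0 .
\]
These planar fields depend only on $x_1$. Both $m:\eps_0=1$ and $\sigma_0e_1=e_1$ are
constant. Hence $\eps_0$ solves \eqref{eq:cell} for $\C_0$ and
$\bar\eps=\langle\eps_0\rangle$. The numerator of $\psi$ equals
$s_0\,(a:m)/(1+s_0)\in[0,1]$, and its denominator is at least $1/\kappa$. It follows that
\[
0\le\psi\le\kappa,\qquad 1\le|\bar\eps|\le2\kappa,\qquad
u:=a:\eps_0=\frac{1+\psi\,(a:m)}{1+s_0}\ge\frac1\kappa .
\]

Let $(\C^\varphi,\eps^\varphi)$ be the pair \eqref{eq:classA}, and define on $Y\times\Omega$
\[
\C=\C^{\varphi(x)},\qquad \eps=\eps_0+u\,\big(\eps^{\varphi(x)}-a\big).
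\]
Then $\C\eps=\sigma_0+u\,(\C^\varphi\eps^\varphi-\E\,\C^\varphi\eps^\varphi)$. By
\eqref{eq:action}, the field $\eps$ is compatible and in equilibrium. Divide $\eps$ and
$\bar\eps$ by $|\bar\eps|$. The integrands of $\eps$ are now those of $\eps^{\varphi(x)}$
times a factor of at least $1/(2\kappa^2)$. We apply the argument for \eqref{eq:error} on
each of the $J$ slabs and use \eqref{eq:average}. This shows that every network of angular
rank at most $D$ satisfies
\begin{equation}\label{eq:all}
\|v_L-\eps\|\ge c\,\kappa^{-2}e^{-D/\sqrt{\kappa-1}} .
\end{equation}

Choose $\C^\nu\in\mathcal M$ with $\C^\nu\lto\C$. Suppose that, for each $\nu$, some member
$\mathcal F^\nu$ of the family has an error on $\C^\nu$ below half of the right-hand side
of \eqref{eq:all}. Along a subsequence, the $\mathcal F^\nu$ converge to a member
$\mathcal F$. In particular, their multipliers converge in operator norm. By Proposition
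\ref{prop:transfer}, applied layer by layer, the errors converge to $\|v_L-\eps\|$ for the
network $\mathcal F$. This contradicts \eqref{eq:all}. \qed

\end{document}
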